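# Optimal Two-Path Block Verification Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-path speculative sampling, a draft model proposes $K$ independent paths of $L$ tokens, and a verifier accepts a prefix of one path while preserving the target distribution. Thomas, Hidary and Pal (2026) characterized optimal verification by a linear program (LP) and approximated it greedily. The optimum is given by block verification when $K=1$, and by sorting when $L=1$. We show that in every other case the LP is universal: for fixed $K,L\ge2$, every nonempty rational polytope is affinely isomorphic to its optimal face for some pair of models. For explicitly listed models, deciding whether a given block efficiency is attainable is therefore P-complete, and it has a strongly polynomial algorithm if and only if general linear programming does. When the models are Boolean circuits over a fixed vocabulary and $L$ is part of the input, the problem is EXP-complete for every fixed $K\ge2$, so it has no deterministic polynomial-time algorithm. In that setting, a polynomial-time sampler within a small constant total variation distance of an optimal verifier would imply EXP = BPP. These are worst-case bounds on exact and high-accuracy optimization, and they hold even though the verifier is given both models in full.

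## 1 Introduction

Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) lets a large language model emit several tokens per forward pass. A cheap draft model proposes a continuation, and a **verifier** decides how much of it to keep, subject to the output having exactly the target distribution. The expected number of tokens emitted per target call is the **block efficiency**.

For one draft path, **block verification (BV)** (Sun et al., 2024) maximizes block efficiency. Thomas et al. (2026) showed that it remains optimal among verifiers that know both models completely. They also described all such verifiers for $K$ independent paths by a **multi-path LP**. Because this LP involves the full joint distributions, they regarded it as intractable and turned to greedy rankings of paths.

The size of the LP does not by itself prevent an efficient optimal verifier. The single-path LP is also exponentially large, yet BV attains its optimum in polynomial time. The multi-path LP also has considerable structure: it combines proportional caps along a tree with one polymatroid constraint. One might hope for a greedy or flow algorithm that solves it, or for a verifier that attains its optimum without writing it down. We give lower bounds against both. Our contributions are the following.

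- **Universality.** For fixed $K,L\ge2$, we encode any bounded system of linear inequalities in a multi-path instance of linear size. If the system is feasible, its solutions correspond exactly to the acceptance probabilities of optimal verifiers (Theorem 3.2).
- **A Dichotomy for Explicit Models.** For $K=1$ or $L=1$, the optimum is known to be computable in nearly linear time. For all other fixed $K$ and $L$, we show that the problem is P-complete and strongly polynomially equivalent to linear programming (Theorem 4.1).
- **Unconditional Intractability.** For circuit models with a fixed vocabulary, fixed $K\ge2$ and variable $L$, deciding the optimum is EXP-complete. Computing it to a polynomial number of bits is PSPACE-hard (Theorem 5.1).
- **Hardness of Running the Verifier.** In the same setting, no polynomial-time algorithm imitates an optimal verifier to within total variation distance $2^{-22}$, unless EXP = BPP (Theorem 5.2).

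## 2 Background

Let $\mathcal V$ be the vocabulary. A **node** is a sequence $v\in\mathcal V^{\le L}$, and the empty sequence $\emptyset$ is the root. The target and draft models have next-token distributions $p(\cdot|v)$ and $q(\cdot|v)$, and prefix probabilities $p(v)$ and $q(v)$. For a function $f$ and a set of nodes $T$, write $f(T)=\sum_{v\in T}f(v)$. An **antichain** is a set of nodes none of which is a prefix of another. The number of paths $K$ is a constant throughout, and
$$\psi(s)=1-(1-s)^K .$$

### 2.1 The Multi-Path LP

A verifier receives the two models and $K$ independent length-$L$ paths drawn from $q$. It outputs a prefix $X_{1:\tau}$ of one path, followed by one correction token. It is **valid** if extending its output to length $L+1$ with the target model gives a sample from $p$. We write $\mathrm{OPT}$ for the largest block efficiency $\mathbb E[\tau+1]$ of a valid verifier.

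The **accepted mass** of a node is
$$f(v)=\mathbb P\big(\tau\ge|v|,\ X_{1:|v|}=v\big).$$
In the notation of Thomas et al. (2026), this is the node budget times $p(v)$. The block efficiency equals $\sum_v f(v)$, and their multi-path LP maximizes this sum subject to
$$f(\emptyset)=1,\qquad 0\le f(vx)\le p(x|v)f(v)\quad\text{for }|v|<L,\ x\in\mathcal V,\tag{1}$$
$$f(T)\le\psi(q(T))\quad\text{for every antichain }T.\tag{2}$$

A **path selection rule** $\Gamma$ picks one of the $K$ drafts, possibly at random. Let $q^\Gamma(v)$ be the probability that the selected path passes through $v$.

**Lemma 2.1.** *A vector $f$ is the accepted mass of a valid verifier if and only if it satisfies (1) and $f\le q^\Gamma$ for some path selection rule $\Gamma$. Every such $f$ satisfies (2).*

This restates results of Thomas et al. (2026, Theorems 3.3 and 4.3, Lemma 4.4). We reprove it in Appendix A because our models have zero probabilities.

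### 2.2 Earlier Work

**Single-path verification.** For $K=1$, the optimal masses are $f(vx)=\min\{q(vx),\,p(x|v)f(v)\}$, and BV attains them (Sun et al., 2024; Thomas et al., 2026).

**Single-step verification.** For $L=1$, the problem is an optimal transport LP (Sun et al., 2023), which decomposes into selection followed by single-draft sampling (Khisti et al., 2025). Hu et al. (2025) compute its value by sorting tokens by likelihood ratio. Thomas and Pal (2025) recover the transport by maximum flow, or approximately by convex minimization. Inequalities of the form (2), and their realization by priority rules, also appear in auction theory (Border, 1991).

**Multi-step, multi-path verification.** Traversal verification (Weng et al., 2025) and greedy multi-path block verification (Thomas et al., 2026) are efficient but need not attain the LP optimum. SpecTr-GBV (Lin et al., 2026) optimizes over conditionally independent couplings and modifies the target between rounds. UniVer (Weng et al., 2026) is optimal layer by layer for a different drafting scheme, and its authors ask whether the global optimum is affordable. We know of no earlier completeness result for the multi-path LP.

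**Universal linear programs.** Other structured LPs known to be as hard as the general case include two-commodity flow (Itai, 1978; Ding et al., 2022), three-way transportation (De Loera and Onn, 2006), and the local marginal polytope (Průša and Werner, 2015). Our theorem follows their pattern. Encoding Boolean gates by linear constraints is classical (Dobkin et al., 1979), as is obtaining EXP-hardness from succinctly described LPs (Feigenbaum et al., 1995). Our new ingredient is the embedding of arbitrary constraints into (1) and (2).

## 3 Universality of the Multi-Path LP

**Definition 3.1.** A **stochastic system** is a pair $(A,b)$, where $A\in\mathbb Q_{\ge0}^{m\times n}$ has unit column sums and $b\in\mathbb Q_{\ge0}^m$. Its solution set is
$$P(A,b)=\{z\ge0:Az=b\}.$$
It is **normalized** if $\|b\|_1=1$. Its size is $m$ plus the number of nonzero entries of $A$.

Every rational polytope is affinely isomorphic to the solution set of a normalized system (Lemma D.1). An **explicit instance** lists the nonzero next-token probabilities at every node that has positive probability under either model. Its size is the length of this list.

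**Theorem 3.2 (Universality).** *Fix $K,L\ge2$. From a normalized system $(A,b)$ of size $N$, one can construct in $O(N)$ arithmetic operations an explicit instance of size $O(N)$, first tokens $x_1,\dots,x_n$, and a number $U$, with the following properties. Put*
$$\varepsilon=\frac1{1024\,n(2m+1)^2},\qquad z_i(f)=\frac{p(x_i)-f(x_i)}{\varepsilon}.$$

1. *Every valid verifier has block efficiency $U-\Delta$ with $\Delta\ge0$. Its accepted mass satisfies $z(f)\ge0$ and $\|Az(f)-b\|_\infty\le18\Delta/\varepsilon$.*
2. *$\mathrm{OPT}=U$ if and only if $P(A,b)$ is nonempty. In that case, $f\mapsto z(f)$ is an affine bijection from the accepted masses of optimal verifiers onto $P(A,b)$.*

The construction has three parts. First, we arrange nodes in **bands** according to their intended ratio $f(v)/q(v)$. Since $\psi$ is strictly concave, the antichains that bind in (2) are initial segments of bands. Second, an optimal verifier accepts the children of $x_i$ in the proportions $p(\cdot|x_i)$. Placing those children in different bands lets $f(x_i)$ act on many constraints, with coefficients of our choice. Third, the band constraints are cumulative and one-sided. We turn them into equations by listing the rows of $A$ once forwards and once backwards.

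We present the construction in a general form that also serves Section 5.

### 3.1 Bands

Given a stochastic system, let $M=2m+1$. Define $C\in\mathbb Q^{M\times n}$ and $c\in\mathbb Q^M$ by
$$C_{j,i}=C_{2m+1-j,i}=\tfrac14A_{j,i},\qquad c_j=c_{2m+1-j}=\tfrac14b_j\qquad(j\le m),$$
$$C_{M,i}=\tfrac12,\qquad c_M=\tfrac12\|b\|_1 .$$
The columns of $C$ sum to one, and $\|c\|_1=\|b\|_1$.

**Definition 3.3.** A **layout** consists of rational widths $t_1,\dots,t_M>0$ and weights $\alpha_1,\dots,\alpha_n>0$ such that, for all $i$ and $j$:

- **(L1)** $K(t_1+\dots+t_M)\le1/4$;
- **(L2)** $(C\alpha)_j\le Kt_j/4$;
- **(L3)** $c_j\le K^2t_j^2/16$;
- **(L4)** $z_i\le\alpha_iKt_j/16$ whenever $z\in P(A,b)$ and $C_{j,i}>0$.

Write $\sigma_j=t_1+\dots+t_j$, with $\sigma_0=0$ and $\sigma=\sigma_M$. The **rate** of band $j$ is
$$\rho_j=\frac{\psi(\sigma_j)-\psi(\sigma_{j-1})}{t_j}.$$
By (L1), $(1-\sigma)^{K-1}\ge3/4$, so $3K/4\le\rho_j\le K$.

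We create nodes $x_1,\dots,x_n$ and $y_1,\dots,y_M$, called **heads**, with the following prefix probabilities.

- The head $x_i$ has a child $x_{i,j}$ for each $j$ with $C_{j,i}>0$. Set
$$q(x_{i,j})=\frac{\alpha_iC_{j,i}}{\rho_j},\qquad q(x_i)=\sum_jq(x_{i,j}),\qquad p(x_i)=\alpha_i .$$
For $j\le2m$, set $p(x_{i,j})=\alpha_iC_{j,i}$. Set $p(x_{i,M})=0$. The remaining half of the target mass at $x_i$ goes to a special token $\bot$, which the draft never emits.
- The head $y_j$ has
$$q(y_j)=t_j-\frac{(C\alpha)_j}{\rho_j},\qquad p(y_j)=\rho_jq(y_j)+c_j .$$
Both models continue from it to one child $y_j'$ with probability one. By (L2), $q(y_j)\ge2t_j/3$.

The band $B_j$ consists of $y_j$ and all nodes $x_{i,j}$, so $q(B_j)=t_j$. In total, the heads have draft mass $\sigma$ and target mass $\psi(\sigma)+\|b\|_1$.

### 3.2 Attaching the Heads

For Theorem 3.2, every head is a child of the root. In general, each head is attached as a child of a node in a **trunk** $R$. This is a prefix-closed set of other nodes, with prescribed positive masses $p(u)$ and $q(u)$, both equal to one at the root. We require:

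- **(T1)** Under each model, the masses of the trunk nodes and heads that are children of $u\in R$ sum to at most the mass of $u$.
- **(T2)** Every non-root $u\in R$ satisfies $p(u)\le\frac34\big(q(u)-q(\text{heads below }u)\big)$.

Leftover target mass at a trunk node goes to $\bot$. Leftover draft mass goes to a special token $\top$, which the target never emits. At every context not yet specified, $p$ emits $\bot$ and $q$ emits $\top$. The block length $L$ is at least the depth of the trunk plus two. Finally, put
$$U=p(R)+\tfrac32\psi(\sigma)+\tfrac12\sum_jp(y_j)=p(R)+2\psi(\sigma)+\tfrac12\big(\|b\|_1-\|\alpha\|_1\big).\tag{3}$$

**Lemma 3.4 (Soundness).** *Let $f$ satisfy (1) and (2). Put $\Delta=U-\sum_vf(v)$ and $z_i=\alpha_i-f(x_i)$. Then*
$$\Delta\ge0,\qquad z\ge0,\qquad\|Az-b\|_\infty\le18\Delta .$$
*If $\Delta=0$, then $f$ is a fixed affine function of $z$.*

**Lemma 3.5 (Completeness).** *For every $z\in P(A,b)$, some valid verifier has block efficiency $U$ and $f(x_i)=\alpha_i-z_i$ for all $i$.*

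Appendices B and C prove these lemmas, and Appendix D deduces Theorem 3.2.

## 4 Explicit Models

The **threshold problem** asks whether $\mathrm{OPT}\ge\theta$ for a given rational $\theta$. Rational inputs are given as pairs of integers. An algorithm is **strongly polynomial** if its number of arithmetic operations is polynomial in the number of input integers, and all intermediate numbers have polynomial bit length.

For fixed $K$ and $L$ with $K=1$ or $L=1$, the results in Section 2.2 solve the threshold problem in $O(N\log N)$ arithmetic operations on instances of size $N$. The next theorem covers all remaining cases.

**Theorem 4.1.** *Fix $K,L\ge2$ and consider explicit instances.*

1. *The threshold problem is P-complete under logspace reductions.*
2. *It has a strongly polynomial algorithm if and only if the feasibility problem for general linear programs has one.*
3. *Suppose the accepted masses of a valid verifier within $\eta$ of optimal can be computed in $T(N,\eta)$ arithmetic operations. Then, for every feasible normalized system of size $N$, a vector $z\ge0$ with $\|Az-b\|_\infty\le\delta$ can be computed in $O(N)+T\big(O(N),\Omega(\delta/N^3)\big)$ operations.*

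The proof is in Appendix F. Part 1 rules out a polylogarithmic-time algorithm on polynomially many processors, unless P = NC. Part 2 limits how far polymatroid and flow methods can go. A strongly polynomial reduction of the two-path, two-token problem to maximum flow, or to submodular minimization, would make linear programming strongly polynomial. Whether it is so is a long-standing open problem (see Smale, 1998).

## 5 Circuit Models

Language models are given as programs rather than tables. A **circuit instance** specifies $L$ in unary, together with Boolean circuits that map a context $v$ to the rational vectors $p(\cdot|v)$ and $q(\cdot|v)$.

**Theorem 5.1.** *Fix $K\ge2$. There is a finite vocabulary for which the following hold on circuit instances.*

1. *The threshold problem is EXP-complete. In particular, it has no deterministic polynomial-time algorithm.*
2. *Given also $\ell$ in unary, approximating $\mathrm{OPT}$ to additive error $2^{-\ell}$ is PSPACE-hard.*

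A decoder only has to run an optimal verifier, and it need not know the value attained. For $K=1$, BV does this in polynomial time. We show that a second path makes this task hard as well.

Consider a randomized algorithm that receives a circuit instance and the $K$ drafts. We say that it **imitates** a verifier on that instance if, with drafts drawn from $q$, their output distributions are within total variation distance $2^{-22}$.

**Theorem 5.2.** *Fix $K\ge2$ and the vocabulary of Theorem 5.1.*

1. *If a polynomial-time algorithm imitates some optimal verifier on every circuit instance, then EXP = BPP.*
2. *Suppose a polynomial-time algorithm, given also $\ell$ in unary, always imitates some valid verifier with block efficiency at least $\mathrm{OPT}-2^{-\ell}$. Then PSPACE = BPP.*

Appendix G proves both theorems. It places an exponentially long computation in bands of exponentially small width, and copies the answer to a head whose bands have constant width. The answer then changes the acceptance probability of one first token by a constant, under every optimal verifier. The hardness is therefore not confined to rare drafts.

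### 5.1 Models with Full Support

Our models have zero probabilities, as truncated sampling does. The lower bounds that tolerate a small error in $\mathrm{OPT}$ do not depend on this.

**Lemma 5.3.** *Mixing every next-token distribution of both models with the uniform distribution, at weight $\lambda$, changes $\mathrm{OPT}$ by at most $L(L+1)(KL+1)\lambda$. Consequently, Theorem 4.1(1) and Theorem 5.1(2) also hold for models whose probabilities are all positive.*

The proof is in Appendix H.

## 6 Conclusion

With two paths of two tokens, the multi-path LP can already express every linear program. For circuit models with growing block length, deciding its optimum is unconditionally intractable, and running an optimal verifier is intractable unless EXP = BPP. The efficient optimality of block verification thus does not extend to two paths.

These bounds concern worst-case models and exact or high-accuracy optimization. They do not rule out efficient verifiers within a fixed fraction of the optimum, and they make no claim about particular trained models. We leave open whether the circuit lower bounds extend to Markov models with polynomially many states.

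## Impact Statement

This work is theoretical. It concerns the cost of sampling from a model and does not change the distribution being sampled.

## A Proof of Accepted Mass Characterization

We prove Lemma 2.1. The **completed sequence** is the verifier's output, extended to length $L+1$ by the target model.

**Necessity.** For a valid verifier, the completed sequence begins with $v$ with probability $p(v)$. Of this probability, $p(v)-f(v)$ comes from outcomes with $\tau<|v|$, in which the token after $v$ is drawn from $p(\cdot|v)$. Hence the event that $v$ is accepted and followed by $x$ has probability
$$p(vx)-p(x|v)\big(p(v)-f(v)\big)=p(x|v)f(v).$$
This event contains the event that $vx$ is accepted, which gives (1).

Let $\Gamma$ run the verifier and select the first draft containing the accepted prefix. Then $f\le q^\Gamma$. For an antichain $T$, the sum $q^\Gamma(T)$ is the probability that the selected path meets $T$. This is at most the probability $\psi(q(T))$ that some draft meets $T$, which gives (2).

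**Sufficiency.** Suppose that (1) holds and $f\le q^\Gamma$. Set $f=0$ at depth $L+1$, and put
$$e(v)=f(v)-\sum_xf(vx)\ge0 .$$
Select a path with $\Gamma$ and scan it from depth $L$ towards the root. On reaching $v$, stop with probability
$$\frac{e(v)}{q^\Gamma(v)-\sum_xf(vx)}\le1,$$
where $0/0=0$. By induction from the leaves, the denominator is the probability of reaching $v$. So the scan stops at $v$ with probability $e(v)$, and at or below $v$ with probability $f(v)$. In particular, it stops almost surely.

On stopping at $v$, output $v$ followed by the token $x$ with probability $\big(p(x|v)f(v)-f(vx)\big)/e(v)$. These probabilities are nonnegative and sum to one.

Assume inductively that the completed sequence begins with $v$ with probability $p(v)$. Splitting into the cases $\tau<|v|$, $\tau=|v|$ and $\tau>|v|$, it begins with $vx$ with probability
$$p(x|v)\big(p(v)-f(v)\big)+\big(p(x|v)f(v)-f(vx)\big)+f(vx)=p(vx).$$
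Thus the verifier is valid. ∎

## B Proof of Soundness

We prove Lemma 3.4. Constraint (1) implies $f\le p$, so $z\ge0$. Constraint (2) implies $f(v)=0$ when $q(v)=0$. Therefore $f$ is supported on the trunk, the heads, the nodes $x_{i,j}$ with $j\le2m$, and the nodes $y_j'$.

**The efficiency gap.** Define
$$G=\psi(\sigma)-\sum_if(x_i)-\sum_jf(y_j),\qquad W=\sum_{j}\big(p(y_j)-f(y_j)\big),$$
$$E=\sum_i\sum_{j\le2m}\big(C_{j,i}f(x_i)-f(x_{i,j})\big),$$
where nonexistent nodes have mass zero. The heads form an antichain of draft mass $\sigma$, so $G\ge0$ by (2). Every term of $W$ and $E$ is nonnegative by (1).

Since $\sum_{j\le2m}C_{j,i}=1/2$, expanding (3) gives
$$\Delta=\tfrac32G+E+\tfrac12W+\sum_j\big(f(y_j)-f(y_j')\big)+\sum_{u\in R}\big(p(u)-f(u)\big).\tag{4}$$
All terms on the right are nonnegative. Hence
$$\Delta\ge0,\qquad G\le\tfrac23\Delta,\qquad E+W\le2\Delta .$$
If $\Delta=0$, every term vanishes, and $f$ is given by
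$$\begin{gathered}f(u)=p(u)\quad(u\in R),\qquad f(y_j)=f(y_j')=p(y_j),\\ f(x_i)=\alpha_i-z_i,\qquad f(x_{i,j})=C_{j,i}(\alpha_i-z_i)\quad(j\le2m),\end{gathered}\tag{5}$$
with $f=0$ elsewhere. This is affine in $z$.

**The band constraints.** Let $d=Cz-c$ and $\bar d_j=d_1+\dots+d_j$, with $\bar d_0=0$. By the definition of $p(y_j)$,
$$\sum_iC_{j,i}(\alpha_i-z_i)+p(y_j)=\rho_jt_j-d_j\qquad(j\le M).\tag{6}$$
Summing (6) over all $j$ gives $\psi(\sigma)-G+W=\psi(\sigma)-\bar d_M$. Thus
$$\bar d_M=G-W\le\tfrac23\Delta .$$

For $j\le2m$, the set $B_1\cup\dots\cup B_j$ is an antichain of draft mass $\sigma_j$. By (6), its accepted mass is at least $\psi(\sigma_j)-\bar d_j-E-W$. By (2), its accepted mass is at most $\psi(\sigma_j)$. Therefore
$$\bar d_j\ge-2\Delta\qquad(0\le j\le2m).\tag{7}$$

**Reflection.** For $j\le m$, we have $d_j=d_{2m+1-j}=\frac14(Az-b)_j$. This symmetry gives
$$\bar d_j+\bar d_{2m-j}=\bar d_{2m}\qquad(0\le j\le 2m).$$
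Since the columns of $A$ sum to one,
$$\bar d_{2m}=\tfrac12\big(\|z\|_1-\|b\|_1\big)=d_M .$$
It follows that $\bar d_{2m}=\bar d_M/2\le\Delta/3$. Applying (7) at $2m-j$ now gives $\bar d_j\le7\Delta/3$.

All of $\bar d_0,\dots,\bar d_{2m}$ therefore lie in $[-2\Delta,\,7\Delta/3]$. So $|d_j|\le13\Delta/3$ for $j\le m$, and
$$\|Az-b\|_\infty\le\tfrac{52}3\Delta\le18\Delta .$$
∎

## C Proof of Completeness

We prove Lemma 3.5. Fix $z\in P(A,b)$, so that $Cz=c$, and define $f$ by (5). By (L1) and (L4), we have $0\le z_i\le\alpha_i$. Hence $f$ satisfies (1).

Summing (6) with $d=0$ gives $G=0$. The other terms of (4) vanish by definition, so $\sum_vf(v)=U$. By Lemma 2.1, it remains to find a path selection rule with $f\le q^\Gamma$.

**Desired selection probabilities.** For the members of all $M$ bands, put
$$r(x_{i,j})=C_{j,i}(\alpha_i-z_i),\qquad r(y_j)=p(y_j).$$
By (6), $r(B_j)=\rho_jt_j$. By (L4), (L3) and $q(y_j)\ge2t_j/3$,
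$$\left|\frac{r(x_{i,j})}{q(x_{i,j})}-\rho_j\right|=\frac{\rho_jz_i}{\alpha_i}\le\frac{K^2t_j}{16},\qquad\left|\frac{r(y_j)}{q(y_j)}-\rho_j\right|=\frac{c_j}{q(y_j)}\le\frac{3K^2t_j}{32}.\tag{8}$$

A draft **lies in** a band if it passes through a member of that band. Each draft lies in at most one band. The **leading band** is the occupied band of smallest index. Band $j$ leads with probability
$$(1-\sigma_{j-1})^K-(1-\sigma_j)^K=\rho_jt_j .$$

Let $\beta_j$ be the probability that band $j$ leads and contains at least two drafts. This happens whenever exactly two drafts lie in band $j$ and the others lie in no band. Since $K\ge2$,
$$\beta_j\ge\binom K2t_j^2(1-\sigma)^{K-2}\ge\frac{3K^2t_j^2}{16}.\tag{9}$$

For $v\in B_j$, define
$$\varphi(v)=\frac{t_j}{\beta_j}\left(\frac{r(v)}{q(v)}-\rho_j\right).$$
By (8) and (9), $|\varphi(v)|\le1/2$. Since $r(B_j)=\rho_jt_j$, we also have $\sum_{v\in B_j}q(v)\varphi(v)=0$.

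**The rule.** Define $\Gamma$ as follows.

1. If no band is occupied, select the first draft.
2. If the leading band contains exactly one draft, select that draft.
3. Otherwise, let $v$ and $v'$ be the band members visited by the first two drafts in the leading band. Select the first of these drafts with probability $\frac12\big(1+\varphi(v)-\varphi(v')\big)$, and the second with the remaining probability.

Condition on which band, if any, each draft lies in. In case 3 with leading band $j$, the nodes $v$ and $v'$ are then independent, with distribution $q(\cdot)/t_j$ on $B_j$. Since $\varphi$ has mean zero, the selected member has distribution $q(\cdot)(1+\varphi(\cdot))/t_j$. Combining cases 2 and 3, for every $v\in B_j$,
$$q^\Gamma(v)=\frac{q(v)}{t_j}\big(\rho_jt_j+\beta_j\varphi(v)\big)=r(v).$$

**Comparison with $f$.** We obtain $q^\Gamma=f$ at $y_j$, at $y_j'$, and at $x_{i,j}$ for $j\le2m$. Summing over all children of $x_i$, including $x_{i,M}$, gives $q^\Gamma(x_i)=\alpha_i-z_i=f(x_i)$.

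For a non-root trunk node $u$, case 1 and (T2) give
$$q^\Gamma(u)\ge(1-\sigma)^{K-1}\big(q(u)-q(\text{heads below }u)\big)\ge p(u)=f(u).$$
At the root both sides equal one, and $f$ vanishes at all other nodes. Thus $f\le q^\Gamma$. ∎

## D Proof of Universality

We first record the normal form for polytopes.

**Lemma D.1.** *Let $Q=\{\xi\in[0,1]^k:F\xi\le a\}$, with rational data and $k\ge1$. In a linear number of arithmetic operations, one can construct a normalized system whose solution set is affinely isomorphic to $Q$, or is empty if $Q$ is empty.*

*Proof.* Introduce nonnegative variables $\bar\xi_i$ and $s_j$. Impose $\xi_i+\bar\xi_i=1$ for each $i$, and for each row $j$ impose
$$\sum_{i:F_{j,i}>0}F_{j,i}\xi_i+\sum_{i:F_{j,i}<0}|F_{j,i}|\bar\xi_i+s_j=a_j+\sum_{i:F_{j,i}<0}|F_{j,i}| .$$
If a right side is negative, then $Q$ is empty, and we output $A=(1,0)^{\mathsf T}$ and $b=(0,1)^{\mathsf T}$.

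Otherwise all data are nonnegative, every column is nonzero, and the right side is nonzero. Divide each column by its sum and the right side by its sum. This only rescales the variables. ∎

Every rational polytope can be scaled into a unit cube, so the lemma applies to all of them.

**Proof of Theorem 3.2.** Apply the construction to the system $(A,\varepsilon b)$, with $R=\{\emptyset\}$ and
$$Kt_j=\frac1{4M},\qquad\alpha_i=\frac1{16Mn}.$$
The layout conditions hold as follows.

- (L1) holds with equality.
- (L2) follows from $(C\alpha)_j\le\|\alpha\|_1=1/(16M)$.
- (L3) follows from $c_j\le\varepsilon\le1/(256M^2)$.
- (L4) follows because every solution has $\|z\|_1=\varepsilon=\alpha_iKt_j/16$.

The heads have target mass at most $1/4+\varepsilon$ and draft mass $\sigma<1$, so (T1) holds. Condition (T2) is vacuous. There are $O(N)$ heads and children, and their probabilities take $O(N)$ operations to compute.

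Part 1 is Lemma 3.4, divided by $\varepsilon$. The optimum is attained, because Lemma 2.1 describes a compact feasible set. So $\mathrm{OPT}=U$ implies that $P(A,b)$ is nonempty. Lemma 3.5 gives the converse and shows that $f\mapsto z(f)$ is onto. By (5), this map is injective on the optimal masses. ∎

## E Boolean Networks as Linear Systems

A **network** is an acyclic collection of $S$ gates with a designated output gate. Each gate is a constant or the NAND of two gates, and each is used as an input at most $\Lambda$ times. Constants have depth zero.

A family of networks is **succinct** if $S$ is computable in time polynomial in the original input, and so are the output gate and the type, inputs and users of any indexed gate. We use two standard constructions (see Papadimitriou, 1994).

- The computation table of a fixed one-tape machine is a grid of copies of a constant-size network, with $\Lambda$ depending only on the machine. For a language in P, it is constructible in logspace. For a fixed EXP-complete language, it is succinct.
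- A quantified Boolean formula is evaluated by a binary AND/OR tree whose leaves hold the values of its matrix. Written with NAND gates, this is a succinct network of polynomial depth with $\Lambda=2$. Evaluating these networks is PSPACE-hard.

Each gate $g$ receives five nonnegative variables $\xi_g,\bar\xi_g,s_g^1,s_g^2,s_g^3$ and four **gate equations**. For a NAND gate with inputs $g'$ and $g''$, these are
$$\begin{gathered}\xi_g+\bar\xi_g=1,\qquad\bar\xi_{g'}+\bar\xi_g+s_g^1=1,\qquad\bar\xi_{g''}+\bar\xi_g+s_g^2=1,\\ \xi_{g'}+\xi_{g''}+\xi_g+s_g^3=2 .\end{gathered}$$
For a gate with constant value one, they are
$$\xi_g+\bar\xi_g=1,\qquad\xi_g=1,\qquad s_g^1+s_g^2=1,\qquad s_g^3=2 .$$
For constant value zero, the second equation is $\bar\xi_g=1$ instead.

There are $4S$ equations, each with at most four variables, and their right sides sum to $5S$. Every nonnegative solution has entries at most $2$. Setting $\xi_g$ to the gate value $\mathrm{val}(g)$, and choosing the other variables accordingly, gives a solution.

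**Lemma E.1.** *Suppose nonnegative variables satisfy every gate equation to within $\delta$. If $g$ has depth at most $k$, then $\xi_g$ and $1-\bar\xi_g$ are both within $(2^{k+2}-2)\delta$ of $\mathrm{val}(g)$.*

*Proof.* For a constant gate, both errors are at most $2\delta$. Now consider a NAND gate whose inputs have errors at most $e$.

If an input has value zero, the second or third equation gives $\bar\xi_g\le e+\delta$. If both inputs have value one, the fourth gives $\xi_g\le2e+\delta$. In either case, nonnegativity and the first equation bound both errors by $2e+2\delta$. Induction on $k$ finishes the proof. ∎

## F Proof of Complexity for Explicit Models

We prove Theorem 4.1.

**Upper bounds.** By Lemma 2.1, $\mathrm{OPT}$ is the value of an LP whose variables are the masses $f(v)$ and the probabilities with which $\Gamma$ selects each draft from each $K$-tuple of paths. Indeed, $q^\Gamma$ is linear in those probabilities. For fixed $K$ and $L$, this LP has polynomial size, and its coefficients are products of a constant number of inputs.

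Hence the threshold problem is in P. It is strongly polynomial if LP feasibility is.

**Part 1.** Take the network of a language in P, and add $\xi_{\mathrm{out}}=1$ to its gate equations. By Lemma E.1 with $\delta=0$, this system is feasible exactly when the output is one. Normalize its columns and right side, apply Theorem 3.2, and set $\theta=U$.

Each row and column has a bounded number of nonzero entries. The only long sums in the construction are $(C\alpha)_M$, the leftover masses at the root, and $U$, and these have closed forms. Every number in the instance thus comes from $O(\log S)$-bit integers by a constant number of arithmetic operations. The reduction therefore runs in logspace.

**Part 2.** Consider a system $F\xi\le a$ in $k$ unrestricted variables. After clearing denominators, suppose its entries are integers of absolute value at most $J\ge1$. If it is feasible, Cramer's rule gives a solution in the box $[-k!J^k,\,k!J^k]^k$.

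This bound takes $O(k)$ multiplications to compute and has polynomial bit length. Rescale the box to $[0,1]^k$, then apply Lemma D.1 and Theorem 3.2. The original system is feasible exactly when $\mathrm{OPT}\ge U$. The number of operations is polynomial in the dimensions, and all numbers have polynomial bit length.

**Part 3.** For a feasible system, $\mathrm{OPT}=U$. Apply Theorem 3.2(1) with $\eta=\delta\varepsilon/18=\Omega(\delta/N^3)$. ∎

## G Proof of Complexity for Circuit Models

We prove Theorems 5.1 and 5.2. The LP of Appendix F has exponential size for a circuit instance, so the threshold problem is in EXP.

For the lower bounds, take a succinct network with $S$ gates and depth at most $H$. Let $\Lambda\ge2$ be a constant that works for both succinct families in Appendix E. Let $\nu$ be the least integer with $2^\nu\ge13S$, and set
$$\kappa=\Lambda+4,\qquad h=2^{-\nu-10},\qquad\varepsilon=\frac{h^2}{128\kappa},\qquad\gamma=2^{-19}.$$
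These parameters are local to this appendix.

**Two systems.** Multiply all gate equations by $\varepsilon$. **System I** adds nonnegative variables $w,\bar w$ and two **link equations**,
$$\varepsilon(\bar\xi_{\mathrm{out}}+w)=\varepsilon,\qquad\gamma(w+\bar w)=\gamma .$$
It is always feasible. **System II** is the same with $\bar w$ deleted. It is feasible exactly when the output is one.

Divide each column by its sum to obtain a stochastic system $(A,b)$. Each coordinate $z_i$ is then the original variable times its column sum. The column sum is at most $\kappa\varepsilon$ for a gate variable, and
$$z_w=(\gamma+\varepsilon)w,\qquad z_{\bar w}=\gamma\bar w,\qquad\|b\|_1=\gamma+(5S+1)\varepsilon\le2\gamma .$$

**The layout.** The $8S$ bands that come from gate equations are **narrow**, with $Kt_j=h$. The four bands from link equations and the band $M$ are **wide**, with $Kt_j=1/40$. Give weight $h/4$ to each gate variable and weight $1/320$ to $w$ and $\bar w$. We check Definition 3.3.

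- **(L1)** We have $K\sigma=8Sh+1/8\le1/4$.
- **(L2)** A narrow row of $C$ has at most four nonzero entries. Each is at most $1/4$ and belongs to a gate variable, so $(C\alpha)_j\le h/4$. For a wide row,
$$(C\alpha)_j\le\tfrac12\|\alpha\|_1\le\tfrac12\left(\tfrac1{160}+\tfrac{5Sh}4\right)\le\tfrac1{160}.$$
- **(L3)** A narrow row has $c_j\le\varepsilon/2\le h^2/16$. A wide row has $c_j\le\gamma\le1/25600$.
- **(L4)** A gate variable has $z_i\le2\kappa\varepsilon=h^2/64=\alpha_ih/16$, and every band has $Kt_j\ge h$. The variables $w$ and $\bar w$ occur only in wide rows and have $z_i\le2\gamma\le1/(320\cdot40\cdot16)$.

**The trunk.** The trunk consists of the root and the nodes $\star\omega$, where $\star$ is a token and $\omega$ is a bit string of length at most $\nu$. Set
$$p(\star\omega)=\tfrac18\,2^{-|\omega|},\qquad q(\star\omega)=\tfrac12\,2^{-|\omega|}.$$
Attach the heads of $w$, $\bar w$ and the five wide bands to the root. Attach the other $13S$ heads to distinct leaves of the trunk, in index order. Take $L=\nu+3$.

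Each of these $13S$ heads has target mass at most $2h$ and draft mass at most $h$. So it fits under its leaf and uses at most half of that leaf's draft mass. Since $p(u)=q(u)/4$ on the non-root trunk, (T2) follows.

The children of the root have target mass at most $1/8+\psi(\sigma)+\|b\|_1<1$ and draft mass at most $1/2+\sigma<1$. Thus (T1) holds too.

**Succinctness.** Every node has at most $2\kappa$ children other than $\bot$ and $\top$. Labeling them in index order gives a vocabulary of constant size $2\kappa+2$.

Given a context, we can identify the relevant row or column in polynomial time. Every column, and every row except row $M$, has a bounded number of entries, which are computable from the network. If the gate equations are listed first, each $\sigma_j$ has a closed form. So do $(C\alpha)_M=\|\alpha\|_1/2$, $c_M=\|b\|_1/2$, and $U$.

Hence all next-token probabilities are computable in polynomial time. Circuits for them can be constructed in polynomial time.

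**Reading the answer.** Put $\eta=\varepsilon2^{-H}/360$, and consider a valid verifier with block efficiency at least $U-\eta$. By Lemma 3.4, the variables recovered from its accepted mass are nonnegative and satisfy every unscaled equation to within
$$\delta=18\eta/\varepsilon=2^{-H}/20 .$$
Lemma E.1 and the first link equation give
$$|w-\mathrm{val}(\mathrm{out})|\le2^{H+2}\delta=\tfrac15 .\tag{10}$$

**Proof of Theorem 5.1.** Use System II. If the output is one, then $\mathrm{OPT}=U$ by Lemmas 3.4 and 3.5. If the output is zero, then (10) contradicts $|w-1|\le\delta$, so $\mathrm{OPT}<U-\eta$.

With the EXP-complete family and $\theta=U$, this proves EXP-hardness. The time hierarchy theorem gives P $\ne$ EXP, which completes part 1.

With the quantified-formula family, $H$ is polynomial, and hence so is $\log(1/\eta)$. Approximating $\mathrm{OPT}$ to within $\eta/3$ decides the formula, which proves part 2. ∎

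**Proof of Theorem 5.2.** Use System I, for which $\mathrm{OPT}=U$. The head $x_w$ is a single token. A verifier's output begins with $x_w$ and has length at least two with probability
$$f(x_w)=\tfrac1{320}-(\gamma+\varepsilon)w .$$
Suppose the verifier is within $\eta$ of optimal. By (10), this probability exceeds
$$\tfrac1{320}-\tfrac12(\gamma+\varepsilon)$$
by at least $0.3\gamma$ when the output is zero. It falls below the same number by at least $0.3\gamma$ when the output is one.

An imitating algorithm changes this probability by at most $2^{-22}=\gamma/8$. We can sample the drafts in polynomial time with total variation error at most $\gamma/100$. So $O(\gamma^{-2})$ independent runs determine the network's output with probability at least $2/3$.

For part 1, apply this to the EXP-complete family, noting that an optimal verifier is within every $\eta$ of optimal. For part 2, apply it to quantified formulas with $\ell=\lceil\log_2(1/\eta)\rceil$. ∎

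## H Proof of Full-Support Hardness

We prove Lemma 5.3. Let $\tilde p$ and $\tilde q$ be the mixed models, and fix a path selection rule $\Gamma$ defined on all $K$-tuples of paths. The pointwise largest vector satisfying (1) and $f\le q^\Gamma$ is given by
$$f(\emptyset)=1,\qquad f(vx)=\min\{q^\Gamma(vx),\,p(x|v)f(v)\}.$$
Define $\tilde f$ in the same way from $\tilde p$ and $\tilde q$.

The two distributions of the $K$ drafts can be coupled to agree except with probability $KL\lambda$. Hence $q^\Gamma$ and $\tilde q^\Gamma$ differ by at most $2KL\lambda$ in $\ell_1$ norm at each depth. Corresponding target next-token distributions differ by at most $2\lambda$ in that norm.

Let $e_i=\sum_{|v|=i}|f(v)-\tilde f(v)|$. Accepted masses at any one depth sum to at most one, so the recursion gives
$$e_i\le e_{i-1}+2(KL+1)\lambda,\qquad e_0=0 .$$
Summing over $i\le L$ bounds the change in block efficiency by $L(L+1)(KL+1)\lambda$. Maximizing over $\Gamma$ and applying Lemma 2.1 gives the same bound for $\mathrm{OPT}$.

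The reduction for Theorem 5.1(2) has a gap $\eta=2^{-\mathrm{poly}}$ between its two cases. So does the reduction for Theorem 4.1(1), by Theorem 3.2(1) and Lemma E.1 with depth at most $S$. Choose $\lambda$ to be an inverse power of two, with polynomially many bits, for which $\mathrm{OPT}$ changes by less than $\eta/8$.

The two cases are then still separated by the threshold $U-\eta/2$, with margin greater than $\eta/3$. For fixed $L$, the full probability table has polynomial size and is computable in logspace. For circuit instances, the mixing adds only polynomially many gates. Both reductions therefore apply to models with full support. ∎
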